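# On the Time Needed to Approximate a Minimum Weight Triangulation: No Efficient Scheme Unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum weight triangulation of a convex polygon has a linear-time approximation scheme. We prove that, unless FPT = W[1], the minimum weight triangulation of $n$ points in the plane cannot be approximated within $1+\varepsilon$ in time $F(\varepsilon)n^{O(1)}$, for any computable $F$. The Exponential Time Hypothesis excludes time $F(\varepsilon)n^{O((1/\varepsilon)^{1-\gamma})}$ for every $\gamma>0$, and its gap version excludes time $F(\varepsilon)n^{o(1/\varepsilon)}$. These bounds hold for points in general position with polynomially bounded integer coordinates, and also for polygons with holes. The proof uses no computer verification.

**Key Words.** Triangulation, Polygon with holes, Approximation scheme, Parameterized complexity.

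## 1. Introduction and Preliminaries

Let $S$ be a set of $n$ points in the plane, no three collinear. A *triangulation* of $S$ is a maximal family $T$ of noncrossing segments between points of $S$. We write $|T|$ for its total length. A *minimum weight triangulation* (MWT) minimizes $|T|$, and $\mathrm M(S)$ is that minimum. For a polygon $P$, possibly with holes, $\mathrm M(P)$ is defined in the same way using internal diagonals.

An *approximation scheme* finds, for any given $\varepsilon>0$, a triangulation within a factor $1+\varepsilon$ of the minimum. It is *efficient* if it runs in time $F(\varepsilon)n^{O(1)}$. Throughout, $F$ stands for an arbitrary computable function.

Levcopoulos and Lingas [11] proved that the greedy triangulation of a convex polygon satisfies
$$|\mathrm{GT}(P)|=O(\mathrm M(P)),$$
and suggested that their lemmas would help with general point sets. Levcopoulos and Krznaric then obtained a constant factor for all point sets [10], and a linear-time approximation scheme for convex polygons [9]. For point sets, Remy and Steger [17] gave a quasi-polynomial scheme, and a recent preprint [1] achieves the factor $4.575$ in polynomial time.

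Mulzer and Rote [15] proved that the exact problem is NP-hard. Their result leaves room for a scheme that is nearly linear for each fixed $\varepsilon$, as is known for the Euclidean traveling salesman problem [16]. To our knowledge, no lower bound has excluded such a scheme.

Our main result is that the convex case does not extend in this way. *Unless FPT = W[1], there is no efficient approximation scheme for MWT of point sets, or of polygons with holes.* Under the Exponential Time Hypothesis (ETH), the exponent of $n$ cannot be
$$O\big((1/\varepsilon)^{1-\gamma}\big)\quad\text{for any }\gamma>0,$$
and under Gap-ETH it cannot be $o(1/\varepsilon)$. We do not exclude a scheme that is polynomial for each fixed $\varepsilon$. Nor do we decide whether simple polygons have a nearly linear scheme.

The starting point is Corollary 2.1 of [11]. It bounds the total length of the greedy edges at a vertex by $O(r+1)$ times the longest one, where $r$ is the number of reflex angles. We exploit the large fans that reflex angles permit. A tiny reflex chain forces a fan of long edges into a prescribed tiny cluster of vertices, but leaves the choice of vertex within the cluster free. If the choices in two neighboring clusters do not see each other, an additional long edge is needed. In this way a configuration of constant length stores a variable with arbitrarily many values.

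Several ingredients have precedents. Grids of inequalities come from Marx [13] and Marx and Sidiropoulos [14]. Forcing boundaries by Fact 1.1 below follows [15]. Chains that cause many long edges occur in the counterexamples of [12], and inequalities imposed by sight lines past a corner occur in [2].

We use the following results. Here $\mathrm{cl}(G)$ is the clique number of a graph $G=(V,E)$.

**Fact 1.1** (Keil [7]). *If $p,q\in S$ and every other point of $S$ sees the segment $pq$ at an angle smaller than $45^\circ$, then $pq$ belongs to every MWT of $S$.*

**Fact 1.2** ([5], [8]). *Dynamic programming finds an MWT of a simple polygon with $O(n^3)$ operations on lengths. In particular, its length can be computed to any fixed additive precision in polynomial time.*

**Fact 1.3.**

(i) *Unless FPT = W[1], one cannot decide whether $\mathrm{cl}(G)\ge k$ in time $F(k)|V|^{O(1)}$* [4].

(ii) *Under ETH, there is a constant $\alpha<1$ such that $\mathrm{cl}(G)\ge k$ cannot be distinguished from $\mathrm{cl}(G)\le\alpha k$ in time $F(k)|V|^{O(k^{1-\gamma})}$, for any $\gamma>0$* [6].

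(iii) *Under Gap-ETH, $\mathrm{cl}(G)\ge k$ cannot be distinguished from $\mathrm{cl}(G)\le k/2$ in time $F(k)|V|^{o(k)}$* [3].

Boundaries are oriented with the interior on the left. A triangle or simple polygon is *positive* if it is oriented counterclockwise. We need two elementary observations. The first follows by adding winding numbers, and the second by contracting boundary edges one at a time.

**Fact 1.4.** *If the oriented boundaries of some positive polygons add up to the boundary of $P$, then these polygons tile $P$.*

**Fact 1.5.** *Split the vertices of a triangulated simple polygon into $j\ge2$ groups of consecutive vertices. The triangles with exactly two vertices in a given group supply a path from its first vertex to its last. If $j\ge3$, the triangles meeting three groups form a combinatorial triangulation of the $j$-gon of groups.*

Section 2 encodes cliques by inequalities on a grid. Section 3 builds a periodic geometric frame, and Section 4 writes the inequalities into it. Section 5 relates length to the number of violated inequalities. The lower bounds follow in Section 6.

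## 2. Cliques Can Be Expressed by Inequalities on a Grid

Let $V=\{1,\dots,|V|\}$, $E\neq\emptyset$, and $2\le k\le |V|$. Put $s=|V|^2$ and $I=\{-s,\dots,s\}$.

**Definition 2.1.** A *grid system* has a variable $i_u\in I$ for every cell $u$ of a $2k\times2k$ grid. For every two cells $u,v$ sharing a side, it has one inequality
$$f_{uv}(i_u)+f_{vu}(i_v)\le0,$$
where $f_{uv},f_{vu}:I\to I$ are given by tables.

**Lemma 2.1.** *In polynomial time one can construct a grid system that is satisfiable if $\mathrm{cl}(G)\ge k$, and in which every assignment violates at least $(k-\mathrm{cl}(G))/2$ inequalities.*

**Proof.** Group the cells into $k\times k$ blocks of size $2\times2$. In each block, impose $i_u\le i_v$ cyclically around the four cells. These four inequalities hold exactly when the four values agree.

For block $(j,l)$, fix a map from $I$ onto the ordered pairs of equal vertices if $j=l$, and onto the ordered pairs of adjacent vertices otherwise. Two neighboring blocks share two inequalities, which we use as $\le$ and $\ge$. Horizontally they equate the first components of the pairs, and vertically the second components. A $k$-clique clearly gives a solution.

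Conversely, take an assignment violating $D$ inequalities. For each of them, discard the row number and column number of a block containing one of its cells. For a remaining number $j$, the blocks of row $j$ have a common first component and those of column $j$ have a common second component. The two agree in block $(j,j)$. The resulting vertices, at least $k-2D$ in number, are pairwise adjacent. □

## 3. The Frame

The frame depends only on $k$. We choose absolute constants $\rho,\theta,\eta,\lambda,\kappa$ in this order. The constant $\eta$ comes from the choice of an ellipse below. Each of the others is sufficiently small in terms of all preceding choices.

**Rooms.** In the cell $[-2,2]^2$, draw a closed convex curve that is invariant under a quarter turn about the origin. Traversed counterclockwise, it consists of four copies of the following piece: a segment of length $3\rho$, continued tangentially by an arc of radius $1$ and angle $\pi/2-\theta$. The curve lies within $O(\rho)$ of the unit circle.

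At the start of each segment is a *corner*, where the curve turns left by $\theta$. Rotate the curve so that the arc arriving at the lowest corner $a$ is horizontal there. Let $t$ be the point of the following segment at distance $\rho$ from $a$. We call $at$ a *door*, and the part of the curve from $t$ to the next corner a *side*. The *core* is the circle of radius $3/4$ about the origin. The *room* is the region between the core and the curve.

Copy the room into all cells by repeated reflection in the sides of the cells. A cell is *even* or *odd* according to the number of reflections. We describe everything for the lowest door of the original cell, the other cases being rotations or mirror images.

**Channels.** Suppose there is a cell to the right, and let $a',t'$ be the mirror images of $a,t$ in it. The horizontal segment $aa'$ is a *belt*.

Consider the axis-parallel ellipses centered on the mirror line and tangent from below to the line $at$ at $t$. They include ellipses arbitrarily close to the segment $tt'$. Choose one, $\mathcal E$, that lies strictly above the belt and whose leftmost point is within $\rho/3$ of $t$. Let $\eta>0$ be its distance from the belt.

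The *guide* is the arc of $\mathcal E$ from $t$ to $t'$ through its leftmost, lowest, and rightmost points. The belt, the guide, and the two doors enclose a *channel*. A door with a channel is *open*. The doors facing out of the grid are *closed*.

```
  ------- z_a ----------------- z_b -------------   core

                 room                ____-------    side
                              t__b--'
                 door   . '  /
                  . '       |
  --__      . '              \___________________   guide
      `-- a --x----------------------------------   belt
```
*Fig. 3.1. An open door (schematic).*

A channel lies on the outer side of the line $at$, which supports the room. Its half in the original cell is within $O(\rho)$ of the segment from $(0,-1)$ to $(2,-1)$, so different channels are disjoint. The union of the rooms and channels is connected. Its boundary consists of disjoint simple closed curves, called *walls*. They have continuous tangents, except for a turn of $\theta$ at each closed door.

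**Sites, links, and pivots.** Place points called *sites* along the sides and belts, at consecutive distances between $\lambda/2$ and $\lambda$. On a side, the first site $b$ is at distance $\lambda$ from $t$, the end of the straight part is a site, and the last site is the next corner. On a belt, the sites are symmetric and include the midpoint, and none is directly below the leftmost point of $\mathcal E$. Let $x$ be the first site after $a$ on the belt. Corners count as sites of their rooms.

A *link* joins consecutive sites around a room or along a belt. In particular, $ab$ is a room link and $ax$ is a belt link. Room links are directed counterclockwise in even cells and as their mirror images in odd cells. Belts are directed from the even cell to the odd one. Statements about $ax$ apply at the odd end after reflection.

The *pivot* of $ab$ is $t$. The two end links of a belt have no pivot. The pivot of every other link is its midpoint.

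**Poles.** Each site $p$ receives a *pole* $z_p$.

- If $p$ belongs to a room, $z_p$ is the first point of the core on the inner normal at $p$. At a corner, use the normal of the arriving arc.
- If $p$ is a belt site below $\mathcal E$, then $z_p$ is the lower point of $\mathcal E$ directly above $p$.
- If $p$ is a belt site to the left of $\mathcal E$, take a point $p^*$ of the belt slightly to its right, before the next pivot and still to the left of $\mathcal E$. Then $z_p$ is the point where the upper tangent from $p^*$ touches $\mathcal E$. The right end of the belt is symmetric.

Poles occur on cores and guides in the order of their sites. On a guide, the distances between consecutive poles, and the distance from $t$ to $z_x$, tend to zero with $\lambda$.

Put $d_p=|pz_p|$. Then $d_p=1/4+O(\rho)$ in rooms, and $\eta\le d_p\le\rho$ on belts. Let $H_p$ be the closed half-plane bounded by the tangent at $z_p$ that does not contain the core or ellipse carrying $z_p$. The *quadrilateral* of a link $pq$ is $(p,q,z_q,z_p)$, except that for $ax$ it is $(a,x,z_x,t)$.

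**Perturbation.** Move each site $p$ on the straight part of a side inward by $\kappa|bp|^2$. Move each belt site $p$ downward by $\kappa|ap|\,|pa'|$. Midpoint pivots move with their links. Consecutive links of an even room now turn strictly left, as do those of a belt. Finally, move the poles very slightly along their curves, so that no three vertices of a quadrilateral are collinear.

Sites, pivots, and poles together are called *anchors*. The first lemma says that each site is the nearest anchor in front of its pole.

**Lemma 3.1.** *There is a constant $g\in(0,1/2)$ such that, for every site $p$, the point $p$ is interior to $H_p$, and every anchor in $H_p$ other than $p,z_p$ is at distance at least $d_p+g$ from $z_p$.*

**Proof.** The first assertion is immediate from the definitions. Up to symmetry there are finitely many local configurations. It therefore suffices to prove, before the perturbation, that all the other anchors in $H_p$ are strictly farther from $z_p$ than $p$ is.

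*Case 1. The site $p$ belongs to a room.* Let $\Delta$ be the disc of radius $1/3$ tangent to the side at $p$ from within. It contains the disc of radius $d_p$ about $z_p$.

When $\theta=0$, the convex curve bounds the Minkowski sum of a square and a unit disc, and $\Delta$ meets the curve only at $p$. By compactness, for small $\theta$ the disc still misses the other three sides. It meets its own side only at $p$. It can cross the curve only at the door following that side, in a cap of diameter $O(\theta)$ at the corner. This cap is on the inner side of the belt and misses the guide.

It remains to consider midpoint pivots near $p$. A point of the side at small arc distance $\ell$ from $p$ is outside $\Delta$ by at least $(1-o(1))\ell^2$, because the two curvatures differ by at least $2$. The pivot of a link centered at that point is at most $(1/2+o(1))\ell^2$ from the side, because the link has length at most $2\ell$. So the pivots also miss $\Delta$. The other poles on the core are outside $H_p$.

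*Case 2. The site $p$ is below $\mathcal E$.* Assume it is in the left half of the belt. The disc of radius $d_p\le\rho\theta$ about $z_p$ meets the belt only at $p$. Any other anchors in it lie on $\mathcal E$, or on the side following $t$. Those on $\mathcal E$ are outside $H_p$. Those on the side are above and to the right of $t$. They are outside $H_p$ too, since $H_p$ lies below a line of nonpositive slope passing below $t$.

*Case 3. The site $p$ is to the left of $\mathcal E$.* The belt anchors after $p$ are outside $H_p$ by the choice of $p^*$. Along the nearby links before $p$, including those of the arriving arc, the distance to $z_p$ strictly decreases in the forward direction. So their anchors are farther away than $p$.

The remaining anchors within distance $\rho$ of $z_p$ lie on $\mathcal E$ or on the straight part following $t$. They are outside $H_p$, since the tangent at $z_p$ passes above $t$ and is steeper than that straight part. □

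A *splitting* of a quadrilateral is a division into two positive triangles by a diagonal.

**Lemma 3.2.** *The quadrilateral of every link has a splitting.*

**Proof.** By symmetry, consider a link $pq$ in an even room or in the left half of a belt. The triangle $(p,q,z_q)$ is positive. Unless the link is $ax$, the point $p$ is interior to both $H_p$ and $H_q$. It thus sees the short arc between the two poles from outside, and $(p,z_q,z_p)$ is positive. For $ax$, the triangle $(a,z_x,t)$ is positive because $z_x$ is below the line $at$. □

By Fact 1.4, the quadrilaterals tile the polygon obtained by joining consecutive anchors along the walls. Let $Q(pq)$ be the least sum of the semiperimeters of the two triangles, over the splittings of the quadrilateral of $pq$.

We finish the frame by choosing a step vector at each site. For a link $pq$ with pivot $m$ and left unit normal $\nu$, define the linear forms
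$$\mathrm{out}_{pq}(v)=-\frac{|mq|}{|pq|}\,v\cdot\nu,\qquad \mathrm{in}_{pq}(v)=\frac{|pm|}{|pq|}\,v\cdot\nu .$$
For a link without a pivot, use its midpoint as $m$. If $p$ and $q$ move by small vectors $v$ and $v'$, then to first order their line moves to the left at $m$ by
$$\mathrm{in}_{pq}(v')-\mathrm{out}_{pq}(v).\tag{1}$$

At a site $p$, write "in" and "out" for the forms of its incoming and outgoing links, using the room links at a corner. Let $\tau_p$ be the unique vector with $\mathrm{in}(\tau_p)=\mathrm{out}(\tau_p)=1$. A vector on which both forms are positive points strictly between the directions of the two links.

At an open door, $\tau_a$ even points strictly between the incoming link and $ax$. Indeed, its angle $\varphi$ with the incoming link satisfies
$$\tfrac12\sin\varphi\le\frac{\lambda}{\rho+\lambda}\sin(\theta+\lambda).$$
Thus $\varphi=O(\lambda\theta/\rho)$, whereas the turn from the incoming link to $ax$ is at least $\lambda/4-O(\kappa)$.

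Choose a positive multiple $w$ of $x-a$ such that $\mathrm{in}(w)$ and $\mathrm{out}(w)$ lie in $(0,1/2)$, and put $\sigma=\mathrm{out}(w)/2$.

## 4. The Point Set

Fix a grid system. Put $N=\lceil3/g\rceil$ and $\delta=\delta_0(ks)^{-5}$, where $\delta_0$ is a small absolute constant. From now on, $o(1)$ denotes a quantity made arbitrarily small by the choice of $\delta_0$, uniformly in the input. We replace every anchor by points within distance $O(\delta s)$ of it.

**Pivots.** The pivot $m$ of a link with left normal $\nu$ becomes the single point $m^*=m-\sigma\delta\nu$.

**Poles.** The pole $z_p$ becomes a *magnet* of $N+1$ points on the same core or guide, at consecutive distances $\Theta(\delta)$. The $N$ edges between them are its *bases*.

**Sites.** Each site becomes a *cluster*. Let $s_p$ alternate between $s+2$ and $s+4$ around each room and along each belt. This is possible because a room has an even number of sites. With $\nu_p$ the left unit normal of $\tau_p$, put
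$$p[i]=p+\delta i\tau_p+\delta^{3/2}(1+i^2)\nu_p,\qquad p^{\pm}=p\pm\delta(s_p+1)\tau_p .$$
An ordinary cluster is the chain
$$p^-,\ p[-s_p],\ p[-s],\ p[-s+1],\ \dots,\ p[s],\ p[s_p],\ p^+ .$$

The corner $a$ of an open door, leading from cell $u$ to cell $v$, gets a different cluster. Let $h_i$ be the point at distance $\delta|w|$ from $a[i]$ in the direction of $x[f_{uv}(i)-\tfrac12]$. Thus $h_i=a[i]+\delta w+O(\delta^2s)$. The cluster of $a$ is
$$a^-,\ a[-s_a]+\delta w,\ a[-s-1]+\delta w,\ a[-s],\ h_{-s},\ \dots,\ a[s],\ h_s,\ a[s_a]+\delta w,\ a^+ .$$

The points $h_i$ and the three points translated by $\delta w$ are called *raised*. The *index* of $p[i]$, $h_i$, or $a[i]+\delta w$ is $i$, and that of $p^\pm$ is $\pm(s_p+1)$. The points $p[i]$ with $i\in I$ are the *options* of $p$. When a belt is viewed from its odd end, its indices change sign.

Let $S$ consist of all these points, so that $n=O(k^2s)$. Joining them in order along the walls gives a polygon $P$ with $O(k^2)$ holes.

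**Lemma 4.1.**

(i) *Let $pq$ have pivot $m$, and let $y,y'$ be points of the clusters of $p,q$ with indices $i,j$. If $y$ is not raised, the triangle $(y,m^*,y')$ is positive exactly when $j\ge i$. If $y$ is raised, it is positive exactly when $j>i$.*

(ii) *At an open door, let $y$ be a point of index $j$ in the cluster of $x$. The triangle $(a[i],h_i,y)$ is positive exactly when $j\ge f_{uv}(i)$.*

(iii) *Regard $\tau_p$ as horizontal. The upper hull of the subchain from $p^-$ to any option has $\mu_p$ edges, and so does that from any option to $p^+$. Here $\mu_p=3$ at the corner of an open door, and $\mu_p=2$ otherwise.*

**Proof.** (i) By (1), the orientation is the sign of one of the following quantities, up to an error $o(1)$:

- $j-i+\sigma$, if neither point is raised;
- $j-i-\sigma$, if $y$ is raised;
- $j-i+\sigma+\mathrm{in}(w)$, if $y'$ is raised.

The two points cannot both be raised. The claim follows from $0<\sigma<1/4$ and $0<\mathrm{in}(w)<1/2$.

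(ii) The line through $a[i]$ and $h_i$ passes through $x[f_{uv}(i)-\frac12]$, and $\tau_x$ points to its left.

(iii) In an ordinary cluster, the points other than $p^\pm$ lie on a convex parabola above $p^-p^+$. The hull from an option to $p^+$ is therefore $p[i],p[s_p],p^+$, and the other hull is symmetric.

At an open door, the raised points lie $\Theta(\delta)$ above the line $a^-a^+$. They form a convex chain, since $\delta^2s=o(\delta^{3/2})$. One hull is $a[i],h_i,a[s_a]+\delta w,a^+$. The other passes through $a^-$, the first raised point, the raised point immediately before $a[i]$, and $a[i]$. □

All fixed constants can be chosen algebraic. Every orientation used in our proofs is given by a determinant of absolute value $\Omega(\delta^3)$, so we may move each point by up to $\delta^5$. We round to a grid of inverse polynomial mesh so that the grid coordinates of the $j$th point are congruent to $(j,j^2)$ modulo a prime between $n$ and $2n$. Then no three points are collinear. After scaling, the coordinates are polynomially bounded integers. We keep the unscaled lengths in the analysis.

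**Lemma 4.2.** *We have $\mathrm M(S)=\mathrm M(P)+K'$, where $K'=O(k^2)$ can be computed to any fixed additive precision in polynomial time.*

**Proof.** We apply Fact 1.1 to each edge $e$ of $P$. A point at distance more than $2|e|$ from $e$ sees it at an angle smaller than $30^\circ$.

Every nearer point is joined to $e$ by a part of the same wall whose edges all have directions within $10^\circ$ of one direction. For edges whose length tends to zero with $\lambda$, this follows from compactness and the continuity of the tangents of the walls. Cluster edges cause no exception, since they point between the directions of the adjacent links. The only other edges are those across closed doors and those between the magnets of $a$ and $b$. They have length $O(\rho)$, no other wall comes near them, and the directions nearby vary by $O(\rho)$.

A nearer point therefore sees $e$ at an angle of at most $20^\circ$. So every MWT of $S$ contains the boundary of $P$.

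Let $K'$ be the total length of this boundary, the remaining convex hull edges, and optimal triangulations of the faces outside $P$. These faces are simple polygons, namely the holes of $P$ and the pockets of its convex hull, so Fact 1.2 applies.

To bound $K'$, cut off each cluster from outside $P$ by the segment $p^-p^+$. Triangulating the pieces cut off costs $o(1)$ in total. Each of the $O(k^2)$ holes then has bounded diameter and a bounded number of vertices. The outer wall has $O(k)$ remaining vertices and diameter $O(k)$. Hence $K'=O(k^2)$. □

## 5. The Length of a Triangulation Counts Violated Inequalities

**Definition 5.1.** The *cost* of a triangle in a triangulation $T$ of $P$ is the semiperimeter of the triangle formed by the anchors of its vertices. If one of its sides is a base of the magnet of $p$, we subtract $d_p$. The cost of $T$ is the sum of the costs of its triangles.

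Three points of a magnet, in boundary order, form a negative triangle. The apex over a base is therefore outside that magnet. Its anchor is in $H_p$ or is more than distance $1$ from $z_p$. By Lemma 3.1, the triangle has cost $0$ if its apex is in the cluster of $p$, and cost at least $g$ otherwise. In particular, all costs are nonnegative.

There are $O(k^2s)$ triangles, and replacing vertices by anchors changes each semiperimeter by $O(\delta s)$. Hence
$$|T|=\mathrm{cost}(T)+N\sum_p d_p-\tfrac12\,\mathrm{perimeter}(P)+o(1).\tag{2}$$

Give a link $pq$ with pivot $m$ the *budget*
$$Q(pq)+|pq|+\mu_p|pm|+\mu_q|mq| .$$
At an open door, instead give $ab$ the budget $Q(ab)+|ab|+2|tb|$, and give $ax$ the budget $Q(ax)+5|ax|$. Let $B=O(k^2)$ be the sum of all budgets.

**Lemma 5.1.** *If the grid system is satisfiable, then $P$ has a triangulation of cost $B$.*

**Proof.** Choose the option of index $i_u$ at every site of the room in cell $u$. On the belt from an even cell $u$ to a cell $v$, choose the index $f_{uv}(i_u)$ throughout. Viewed from $v$, this index is $-f_{uv}(i_u)\ge f_{vu}(i_v)$. Denote the chosen option of $p$ by $y_p$, and take the following pieces.

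1. Join every base of the magnet of $p$ to $y_p$. These triangles cost $0$.
2. For every link, take the best splitting of its quadrilateral. Use the chosen options and the facing ends of the two magnets as vertices, with $t^*$ in place of a magnet for $ax$. This costs $Q(pq)$.
3. For every link with a pivot, take $(y_p,m^*,y_q)$. It is positive by Lemma 4.1(i) and costs $|pq|$.
4. For every such link, join to $m^*$ the upper hull edges from $y_p$ to $p^+$ and from $q^-$ to $y_q$. For $ab$ at an open door, omit the first of these two hulls. The triangles are positive because the hull edges point strictly between the incoming and outgoing links. Each costs $|pm|$ or $|mq|$.
5. At an open door, join the three hull edges from $y_a$ to $a^+$ to the apex $y_x$. Join the two hull edges from $x^-$ to $y_x$ to the apex $a^+$. The first triangle is positive by Lemma 4.1(ii). The others are positive because $\tau_a$ and $\tau_a-w$ point to the right of $ax$, while $\tau_x$ points to its left. Together they cost $5|ax|$.
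6. Triangulate the polygons between the clusters and their hull edges arbitrarily. This costs $0$.

The oriented boundaries of these pieces add up to the boundary of $P$. By Fact 1.4 they form a triangulation, and its cost is $B$. □

For the converse, fix any triangulation $T$ of $P$. Call a site $p$ *held* if some base of its magnet has its apex in the cluster of $p$. For each held site, select one such apex $y_p$ and one edge of $T$ from $y_p$ to the magnet. We call that edge the *spoke* of $p$. It lies within $o(1)$ of the segment $pz_p$.

The tiling by quadrilaterals shows that spokes cut out the following simple polygons, called *sectors*. They have disjoint interiors.

- At an open door, $ab$ and $ax$ share one sector, which exists if $a,b,x$ are held. Its *near chain* follows the wall from $y_a$ to $y_x$, the spoke of $x$, and then the wall through $t^*$ to $y_b$. Its *far chain* is the part of the core between the spokes of $a$ and $b$.
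- Any other link $pq$ has a sector if $p,q$ are held. Its near chain is the wall from $y_p$ to $y_q$. Its far chain is the wall between the other ends of the two spokes.

Three vertices of a far chain in boundary order form a negative triangle, so a sector has no diagonal between two such vertices. Call a triangle *tall* if exactly one of its vertices is on the far chain. By Fact 1.5, the tall triangles supply a path between the ends of the near chain.

**Definition 5.2.** A link with a pivot is *sound* if its sector exists and has exactly one tall triangle. The link $ax$ is *sound* if $ab$ is sound and, in their sector, every triangle with exactly two vertices in one of the clusters of $a,x$ has its third vertex in the other. All remaining links are *defective*. The *excess* of a sector is its cost minus the budgets of its links.

**Lemma 5.2.**

(i) *A sector with a defective room link has excess at least $1/5$. A sector with a defective belt link has excess at least $\eta/2$.*

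(ii) *A sector whose links are sound has excess at least $-3\rho j-3\lambda j'$. Here $j$ and $j'$ count its room sites and belt sites, respectively, for which $y_p$ is not an option.*

(iii) *Along a sound link $pq$ with a pivot, the index of $y_q$ is at least that of $y_p$. It is larger if $y_p$ is raised.*

(iv) *If $ax$ is sound and $y_a=a[i]$, then the index of $y_x$ is at least $f_{uv}(i)$.*

**Proof.** Let $pq$ be the link of the sector that has a pivot $m$.

*Case 1. The link $pq$ is defective.* There are at least two tall triangles. There is also a triangle on the edge joining the two magnets of the far chain.

In a room, the near chain is within $O(\rho)$ of $p$ and the far chain is within $O(\rho)$ of $z_p$. Each of the three triangles costs at least $d_p-O(\rho)$, even if $d_x\le\rho$ is subtracted from it. The budgets total at most $2d_p+O(\rho)$. The excess is therefore at least $1/4-O(\rho)\ge1/5$.

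On a belt, the same argument gives excess at least $d_p$ minus a quantity tending to zero with $\lambda$. This is at least $\eta/2$.

*Case 2. The link $pq$ is sound and is not at an open door.* Now $y_py_q\in T$. On the far side of this edge, apply Fact 1.5 to the groups $\{y_p\}$, $\{y_q\}$, and the two parts of magnets. We obtain two positive triangles. No three of their anchors are collinear, so they give a splitting and cost at least $Q(pq)$.

On the near side, the groups are part of the cluster of $p$, the point $m^*$, and part of the cluster of $q$. There is a positive triangle $(y,m^*,y')$, of cost $|pq|$, where $y$ is at or after $y_p$ and $y'$ is at or before $y_q$. Lemma 4.1(i) gives (iii).

The triangles with exactly two vertices in the cluster of $p$ supply a path from $y_p$ to $p^+$. Every vertex skipped by an edge of this path lies below that edge. Thus the path includes all vertices of the upper hull. If $y_p$ is an option, there are at least $\mu_p$ such triangles by Lemma 4.1(iii), each costing at least $|pm|$. The same holds for $q$. Only the corresponding term of the budget can be lost when $y_p$ or $y_q$ is not an option. This proves (ii).

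*Case 3. The link $pq$ is the sound link $ab$ of an open door.* The far side of $y_ay_b$ costs at least $Q(ab)$, as before. The near side has five groups, with anchors $a,x,z_x,t,b$ in this order.

Both $(x,t,b)$ and $(z_x,t,b)$ are negative. By Fact 1.5, the triangles meeting three groups must therefore be one with anchors $(a,t,b)$ and two forming a splitting of $(a,x,z_x,t)$. They cost at least $|ab|+Q(ax)$, and the first gives (iii) as in Case 2. The part of the budgets not yet covered is $2|tb|+5|ax|=O(\lambda)$.

*Subcase A. The link $ax$ is defective.* Some further triangle has two vertices in the cluster of $a$ or $x$, and its third vertex has anchor $z_x$, $t$, or $b$. It costs at least $\eta$. The excess is at least $\eta-O(\lambda)\ge\eta/2$.

*Subcase B. The link $ax$ is sound.* The hull argument supplies cost $3|ax|$ if $y_a$ is an option, $2|ax|$ if $y_x$ is one, and $2|tb|$ if $y_b$ is one. This proves (ii).

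For (iv), take the triangle meeting the groups of $a$ and $x$ and a third group. Let $y,y'$ be its vertices in the two clusters. If $y\ne y_a$, the side from $y$ to the third vertex cuts off a polygon containing $y_a$ and $y$ but no point of the cluster of $x$. By Fact 1.5, this polygon has a triangle with exactly two vertices in the cluster of $a$, contrary to soundness. So $y=y_a$, and likewise $y'=y_x$.

Thus $a[i]y_x$ is a diagonal. Its direction is within $o(1)$ of the boundary edge $a[i]h_i$, so it must lie to the left of that edge. Lemma 4.1(ii) gives (iv). □

A site can save a little length by not using an option. The alternating values $s_p$ ensure that each defective link permits only a bounded number of such savings.

**Lemma 5.3.** *If every assignment violates at least $D$ inequalities of the grid system, then $\mathrm{cost}(T)\ge B+\eta D/16$.*

**Proof.** Let $D_1$ and $D_2$ be the numbers of defective room links and belt links. Call a held site *exceptional* if $y_p$ is not an option.

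First consider a room without defective links. By Lemma 5.2(iii), the indices are nondecreasing around it. So they are equal, and no $y_p$ is raised. An index common to clusters with both values of $s_p$ belongs to $I$. The room therefore has no exceptional site. Assign the common index to its variable $i_u$, and assign arbitrary values to the other variables.

Next suppose that a belt and both its rooms have no defective links. By Lemma 5.2(iii) and (iv), the indices along the belt are nondecreasing, start at or above $f_{uv}(i_u)$, and end at or below $-f_{vu}(i_v)$. The corresponding inequality holds, and the belt has no exceptional site. Since a room has at most four belts,
$$D\le4(D_1+D_2).\tag{3}$$

We now count the exceptional sites. Suppose $y_p$ has index at most $-s-2$, and its incoming link is sound and has a pivot. The preceding site then has an index at least as low. This is possible only if $s_p=s+2$, so it cannot happen at two consecutive sites. Hence one of the two links preceding $p$ is defective, unless $p$ is one of the first two sites of a belt. The symmetric statement holds for indices at least $s+2$. Every other exceptional site is a corner.

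A room or belt with $d$ defective links thus has at most $4d+4$ exceptional sites. Together with the two cases in which there are none, this gives at most $8D_1$ exceptional room sites and at most $8D_2+16D_1$ exceptional belt sites. Each belongs to at most two sectors.

Finally, consider a site that is not held. The triangles on its bases cost at least $Ng\ge3$, and they lie in no existing sector. The site accounts for at most two missing sectors. These contain at most three links, with total budget at most $2$. So its base triangles cover the missing budgets and leave at least $1/6$ for each of those links.

Summing these estimates and those of Lemma 5.2, and using $1/5\ge1/6+\eta/2$, we get
$$\begin{aligned}\mathrm{cost}(T)-B&\ge\frac{D_1}{6}+\frac{\eta D_2}{2}-6\rho\cdot8D_1-6\lambda(8D_2+16D_1)\\&\ge\frac{\eta}{4}(D_1+D_2).\end{aligned}$$
The lemma follows from (3). □

## 6. The Lower Bounds

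The reduction itself needs no complexity assumption.

**Theorem 6.1.** *There are constants $c,C>0$ with the following property. Given a graph $G$ with at least one edge and an integer $2\le k\le|V|$, one can construct in polynomial time a set $S$ of $O(k^2|V|^2)$ points and a rational number $K\le Ck^2$ such that*
$$\mathrm M(S)\le K\quad\text{if }\mathrm{cl}(G)\ge k,$$
$$\mathrm M(S)\ge K+c\,(k-\mathrm{cl}(G))\quad\text{otherwise}.$$
*No three points of $S$ are collinear, and after scaling they have polynomially bounded integer coordinates. The same statement holds with a polygon having $O(k^2)$ holes in place of $S$.*

**Proof.** Apply Section 4 to the system of Lemma 2.1, and put
$$K_0=B+N\sum_pd_p-\tfrac12\,\mathrm{perimeter}(P)+K'=O(k^2).$$
Choose $\delta_0$ so that the error in (2) is at most $\eta/200$. By Lemma 4.2, we can compute a rational $K$ between $K_0+\eta/200$ and $K_0+\eta/100$.

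If $\mathrm{cl}(G)\ge k$, Lemmas 4.2 and 5.1 give $\mathrm M(S)\le K$. Otherwise put $j=k-\mathrm{cl}(G)\ge1$. Lemmas 2.1, 4.2, and 5.3 give
$$\mathrm M(S)\ge K_0+\frac{\eta j}{32}-\frac{\eta}{200}\ge K+\frac{\eta j}{64}.$$
For the last statement, use $P$ and omit $K'$. □

**Theorem 6.2.** *For MWT of $n$ points in the plane, there is no approximation scheme with running time*

(i) *$F(\varepsilon)n^{O(1)}$, unless FPT = W[1];*

(ii) *$F(\varepsilon)n^{O((1/\varepsilon)^{1-\gamma})}$ for any $\gamma>0$, unless ETH fails;*

(iii) *$F(\varepsilon)n^{o(1/\varepsilon)}$, unless Gap-ETH fails.*

*This holds even if no three points are collinear, the coordinates are polynomially bounded integers, and only the value $\mathrm M(S)$ is to be approximated. It also holds for polygons with holes, even if $F$ may depend on the number of holes.*

**Proof.** Let $1\le j\le k$, and run the scheme on the instance of Theorem 6.1 with $\varepsilon=cj/(2Ck^2)$. If $\mathrm{cl}(G)\ge k$, the resulting length is at most $K+cj/2$. If $\mathrm{cl}(G)\le k-j$, it is at least $K+cj$. Evaluating it to constant additive precision distinguishes the two cases.

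The instance has $n=|V|^{O(1)}$ vertices, and in the polygon version it has $O(k^2)$ holes. Taking $j=1$ gives (i) by Fact 1.3(i). Taking $j=\lceil(1-\alpha)k\rceil$ or $j=\lceil k/2\rceil$ makes $1/\varepsilon=\Theta(k)$. Then (ii) and (iii) follow from Fact 1.3(ii) and (iii). □
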